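# The Price of a Public Sketch in Differentially Private Robust Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private algorithms that see a matrix $A\in\mathbb R^{n\times d}$ only through $m$ linear measurements and output a rank-$k$ matrix $M$ with $\|A-M\|_p\le\alpha\,\mathsf{OPT}_k(A)+\tau$. The norm is entrywise, $1\le p<2$, neighbors are at $\ell_1$ distance at most one, and $\varepsilon\le1/4$. For pure privacy that holds for every value of a published sketching matrix, we determine the tradeoff between $m$, $\alpha$ and $\tau$, up to polylogarithmic factors in each, for $k(n+d)\le m\le nd$. For $p=1$ and $t=m/(k(n+d))$, it is

$$\tau=\frac1\varepsilon\max\left\{\frac{nd}{\alpha t^{3/2}},\ \sqrt{\frac{nd\cdot k(n+d)}{t}}\right\}.$$

The lower bound allows arbitrary processing of the sketch. The matching algorithm takes exponential time.

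In particular, polylogarithmic $t$ and $\alpha$ force $\tau=\widetilde\Omega((nd)^{1/p}/\varepsilon)$. This conclusion extends to $(\varepsilon,\delta)$-privacy with polynomially small $\delta$, if the sketch is released with log-concave noise or if $\varepsilon$ is a small enough inverse polylogarithm. It contradicts the two main theorems of Arora, Braverman and Upadhyay (NeurIPS 2018). With a secret sketching matrix, polylogarithmic $t$ and $\alpha$ suffice for the near-optimal error $\widetilde O((k(n+d))^{1/p}/\varepsilon)$, again in exponential time.

## 1 Introduction

Measuring the error of a low-rank approximation in the entrywise norm $\|A\|_p=(\sum_{i,j}|A_{ij}|^p)^{1/p}$, with $p<2$, limits the influence of outliers. Song, Woodruff and Zhong [19] showed that small linear sketches give provable approximations in this norm. Such sketches can be updated in a stream and added across machines. When the entries are sensitive, we also want the following guarantee.

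**Definition 1.** Matrices $A,A'$ are *neighbors* if $\|A-A'\|_1\le1$. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-*differentially private* if $\Pr[\mathcal M(A)\in\mathcal B]\le e^\varepsilon\Pr[\mathcal M(A')\in\mathcal B]+\delta$ for all neighbors and all events $\mathcal B$.

Arora, Braverman and Upadhyay [1] introduced private robust low-rank approximation with this neighbor relation. They publish random sketching matrices, take $\widetilde O(k(n+d))$ measurements, and add Laplace noise. Their stated additive error is $\widetilde O(k^2(n+kd)/\varepsilon)$. For $p=1$, the baseline they set out to beat is the error $nd/\varepsilon$ of perturbing every entry.

We determine what this approach can achieve over all sketches and all decoders. Under pure privacy, a public sketch of that size improves on the baseline by only polylogarithmic factors when $\alpha$ is polylogarithmic.

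### 1.1 Formal Problem Statement and Contributions

Throughout, $p\in[1,2)$ is fixed, $\alpha\ge1$ and $0<\varepsilon\le1/4$. Constants may depend on $p$, and $\widetilde O$ hides powers of $\log(nd)$. Let $\mathsf{OPT}_k(A)=\min_{\mathrm{rank}(X)\le k}\|A-X\|_p$. We identify matrices with vectors of length $nd$.

**Definition 2 (Robust low-rank approximation).** A mechanism is $(\alpha,\tau)$-*accurate* if, for every $A$, it outputs a matrix $M$ of rank at most $k$ that satisfies $\|A-M\|_p\le\alpha\,\mathsf{OPT}_k(A)+\tau$ with probability at least $9/10$.

**Definition 3 (Sketching mechanism).** A *sketching mechanism of dimension $m$* draws $S\in\mathbb R^{m\times nd}$ independently of $A$ and outputs $\mathcal R_S(SA)$, where $\mathcal R_S$ is any randomized map. It is

- *conditionally private* if $A\mapsto\mathcal R_S(SA)$ is differentially private for every fixed $S$;
- *publicly private* if $A\mapsto(S,\mathcal R_S(SA))$ is differentially private;
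- *secretly private* if $A\mapsto\mathcal R_S(SA)$ is differentially private, with $S$ counted among its coins.

Each notion implies the next. The first two coincide when $\delta=0$ and $S$ has countable support, as it does when generated from a finite seed. The algorithms of [1] are sketching mechanisms and are claimed to be publicly private.

Write $N=nd$ and $D=k(n+d)$. For $D\le m\le N$, put

$$t=\frac mD,\qquad s=\min\left\{(\alpha^2t)^{p/(2-p)},\ \frac Nm\right\},\qquad \tau^*=\frac1\varepsilon\left(D^{1/p}+\frac{N^{1/p}}{t\sqrt s}\right).$$

Our main result is that $\tau^*$ is the optimal additive error under conditional pure privacy, up to polylogarithmic factors in $\tau$, $m$ and $\alpha$ (Theorems 5 and 6). Expanding $s$ gives

$$\varepsilon\tau^*\asymp D^{1/p}+\frac{DN^{1/p-1/2}}{\sqrt m}+\frac{N^{1/p}}{t\,(\alpha^2t)^{p/(4-2p)}}.\tag{1}$$

The first term is due to privacy alone. The second appears when the input is also compressed. The third appears when the input also has outliers, and it dominates for small $t$ and $\alpha$.

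We also prove lower bounds for $\delta>0$ under three alternative hypotheses (Theorem 7), and for robust principal component analysis (Theorem 9). Theorem 8 gives two ways around the lower bounds.

**Table 1:** Additive error for $p=1$, $n=d$, constant $k$ and polylogarithmic $\alpha$. Our upper bounds require $\alpha$ and $m/n$ to exceed fixed powers of $\log n$. Theorem 7 requires $\delta\le(\varepsilon/100N)^2$.

| | Privacy | Dimension $m$ | $\varepsilon\tau$ |
|---|---|---|---|
| Claimed in [1] | public, $\delta=n^{-\log n}$ | $\widetilde O(n)$ | $\widetilde O(n)$ |
| Theorems 5, 6 | conditional, $\delta=0$ | $D\le m\le n^{3/2}$ | $\widetilde\Theta(n^{7/2}/m^{3/2})$ |
| Theorems 5, 6 | conditional, $\delta=0$ | $n^{3/2}\le m\le n^2$ | $\widetilde\Theta(n^2/\sqrt m)$ |
| Theorem 7(a) | public, $\varepsilon\le c/(ts)$ | $\widetilde O(n)$ | $\widetilde\Omega(n^2)$ |
| Theorem 7(b, c) | conditional, or log-concave noise | $\widetilde O(n)$ | $\widetilde\Omega(n^2)$ |
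| Theorem 8 | secret, $\delta=0$ | $\widetilde O(n)$ | $\widetilde O(n)$ |
| Theorem 8 | public, $\delta>0$ | $\widetilde O(n\log(1/\delta)/\varepsilon)$ | $\widetilde O(n)$ |

The closest earlier lower bounds are those of Das and Dasgupta [6] for regression. They bound the noise that must be added to a public sketch, and show that hiding the sketch reduces it. Their bounds concern the noise and the sketched objective. Ours bound the error of every decoder, and also cover mechanisms that never release a noisy sketch.

For the Frobenius norm, Hardt and Roth [10] proved an $\Omega(\sqrt D)$ lower bound, which Upadhyay [21] nearly matches in small space. Space lower bounds caused by privacy are known for other problems [7, 9].

## 2 Basic Preliminaries

We write $\mathrm{TV}$ for total variation distance and $x_J$ for the vector $x$ with its entries outside $J$ set to zero. We use composition, post-processing and the Laplace mechanism [8], together with the following standard facts.

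**Lemma 4.**

(a) If $P(\mathcal B)\le e^\varepsilon Q(\mathcal B)+\delta$ for all $\mathcal B$, then $\mathrm{TV}(P,Q)\le\varepsilon+\delta$. Under $(\varepsilon,0)$-privacy, shifting the input by $x$ changes probabilities by a factor of at most $e^{\varepsilon(1+\|x\|_1)}$.

(b) Let $G\sim\mathcal N(0,\sigma^2I)$ and $0\le f\le1$. Then $\mathrm{TV}(G,G+y)\le\|y\|_2/(2\sigma)$. By Cauchy–Schwarz, $\mathbb Ef(G+y)\le e^{\|y\|_2^2/2\sigma^2}(\mathbb Ef(G))^{1/2}$.

(c) [15] Sample $X$ from a finite set with probability proportional to $e^{-F(X)}$. If every $F(X)$ changes by at most $z$, then every probability changes by a factor of at most $e^{2z}$.

(d) [3] Let $G$ have $m_0\ge CD$ rows of independent entries $\pm m_0^{-1/2}$, for a large constant $C$. With probability $0.99$, every $X$ of rank at most $2k$ satisfies $\frac12\|X\|_2\le\|GX\|_2\le2\|X\|_2$. The same holds with probability $0.99$ for any one fixed $X$.

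## 3 Differentially Private Robust LRA from a Sketch

We give the lower bound first, then the matching algorithm, then other models of privacy. All proofs are in the supplementary material.

### 3.1 Lower Bound

**Theorem 5.** Let $D\le m\le N$. Every conditionally $(\varepsilon,0)$-private, $(\alpha,\tau)$-accurate sketching mechanism of dimension $m$ has $\tau=\Omega(\tau^*)$.

The hard input is a random rank-$k$ sign matrix plus Gaussian outliers on a random set of entries. A measurement that involves many entries also collects outliers, which mask the signal. A measurement that involves few entries avoids them. However, all such measurements together expose only about $ms$ entries, and once $S$ is known, these can be altered at small $\ell_1$ cost.

For an arbitrary $S$, we make this division with the leverage score argument of Cohen et al. [5]. We combine it with Gaussian indistinguishability, as used for sparse recovery [18], and with packing [11].

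### 3.2 Proposed Algorithm

Let $\Lambda=\lceil2\log_2N\rceil$.

**Theorem 6.** Let $D\le m\le N$. Algorithm 1 is a conditionally $(\varepsilon,0)$-private sketching mechanism of dimension $O(m\Lambda^5)$. It is $(O(\alpha\Lambda),O(\Lambda^3\tau^*))$-accurate.

The algorithm repeatedly halves its error in a norm that lies between $\|\cdot\|_p$ and $\alpha\|\cdot\|_p$. Define

$$\bar\alpha=\max\{1,s^{1/p-1/2}/\sqrt t\},\qquad \nu=N^{1/p-1/2},\qquad w(h)=\min\{\bar\alpha h^{1/p},\nu\sqrt h\},$$

$$\|x\|_\diamond=\min_{x=y+y'}\ \bar\alpha\|y\|_p+\nu\|y'\|_2.$$

Let $\mathcal P_g$ be the law of a vector in $\mathbb Z^N$ whose entries are independent differences of two independent $\mathrm{Poisson}(1/(2g))$ variables. We use the rates $g$ in

$$\mathcal G=\{\min(2^iD,N/s):\ i\ge0,\ 2^{i+1}D<N\}.$$

Each halving step compares pairs of candidates, as in private hypothesis selection [2]. The comparisons use geometric subsampling [12] and bounded trigonometric statistics [13]. Large entries are handled by a private CountSketch [4, 16]. The main task is to construct comparisons whose sensitivity matches Theorem 5 (Lemma 15).

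**Table 2:** Parameters. The constants $C,C',C''$ are sufficiently large, chosen in this order.

| $\varepsilon'$ | $\eta$ | $B$ | $r$ | $R_{\min}$ |
|---|---|---|---|---|
| $\varepsilon/(4\Lambda)$ | $10^{-5}/\Lambda$ | $CD\Lambda$ | $C'm\Lambda^3$ | $C''\Lambda^3\tau^*$ |

**Algorithm 1** SKETCH-LRA

1. **Sketch.** Draw $G,G'$ as in Lemma 4(d), with $m_0=O(D)$. For each of $\Lambda$ future calls to HALVE, draw a CountSketch with $O(D)$ buckets and $O(\Lambda)$ repetitions. For each call and each $g\in\mathcal G$, also draw a matrix $\Phi_g$ with $r$ independent rows from $\mathcal P_g$. Apply all these maps to $A$.
2. **Initialize.** Release $z=GA+\mathrm{Lap}(4\sqrt{m_0}/\varepsilon)^{m_0}$. Let $M_0$ minimize $\|z-GM\|_2$ over matrices of rank at most $k$. If $G$ fails Lemma 4(d), take $M_0=0$.
3. **Find the scale.** Release $\varrho=\|G'(A-M_0)\|_2+\mathrm{Lap}(4/\varepsilon)$. Set $R_i=2^{1-i}\sqrt N(|\varrho|+20/\varepsilon)$.
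4. **Refine.** For $i=0,\dots,\Lambda-1$, while $R_i\ge R_{\min}$, set $M_{i+1}=\mathrm{HALVE}(M_i,R_i)$. Output the last matrix.

**Algorithm 2** HALVE$(M,R)$

1. **Check.** If some column of some $\Phi_g$ has $\ell_1$ norm above $2r/\min(g,m)$, return $M$.
2. **Clamp.** Add Laplace noise to the CountSketch of $A-M$ to make it $\varepsilon'$-private. Take the median estimates and add back $M$, obtaining $\widetilde A$. For any $X$, let $\bar X$ be $X$ clamped entrywise to $\widetilde A\pm R/(32w(D))$.
3. **List candidates.** Take an $(\eta R/2)$-net, in $\|\cdot\|_\diamond$, of $\{X:\mathrm{rank}(X)\le k,\ \|X-M\|_\diamond\le2R\}$. Let $\mathcal C$ consist of its members with $\|X-\bar X\|_\diamond\le\eta R$. If $\mathcal C$ is empty, return $M$.
4. **Compare.** For $X,X'\in\mathcal C$ such that $\Delta=\bar X'-\bar X$ has $\|\Delta\|_\diamond\ge R/4$, take $g$ and $f_\Delta$ from Lemma 15 and set
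$$T_{X,X'}=\frac1r\sum_{\phi\text{ row of }\Phi_g}f_\Delta(\phi,\langle\phi,A-\bar X\rangle).$$
5. **Select.** Let $F(X)=\max\{0,\max_{X'}T_{X,X'}-0.003\}$. Return $X\in\mathcal C$ with probability proportional to $e^{-BF(X)}$.

**Remark 1.** By (1), reaching the error $\widetilde O(D^{1/p}/\varepsilon)$ under conditional pure privacy takes dimension $\widetilde\Theta(D(N/D)^{2/p-1})$. For $p=1$ this is essentially the whole matrix.

**Remark 2.** On inputs of rank exactly $k$, we may take $\alpha$ arbitrarily large, which removes the third term of (1). For $p=1$, $n=d$ and constant $k$, a near-linear sketch then achieves error $\widetilde O(n^{3/2}/\varepsilon)$. The quadratic lower bound therefore comes from robustness.

### 3.3 Extension to Other Models of Differential Privacy

**Theorem 7.** There is a constant $c>0$ with the following property. Let $D\le m\le N$ and $\delta\le(\varepsilon/100N)^2$. An $(\alpha,\tau)$-accurate sketching mechanism of dimension $m$ has
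$$\tau\ge\frac{cN^{1/p}}{\varepsilon ts}$$
in each of the following cases.

(a) It is publicly $(\varepsilon,\delta)$-private and $\varepsilon\le c/(ts)$.

(b) It is conditionally $(\varepsilon,\delta)$-private.

(c) It post-processes an $(\varepsilon,\delta)$-private release $(S,SA+\xi)$, where $\xi$ is independent of $A$ and has a log-concave density given $S$.

The next theorem shows that Theorem 5 fails for secret sketches, and that case (a) needs a restriction on $\varepsilon$. It rests on privacy amplification by sampling [14]. See also [20] for mechanisms with random sensitivity.

**Theorem 8.** Let $D\le N$. There are $(O(\Lambda),O(\Lambda^4D^{1/p}/\varepsilon))$-accurate sketching mechanisms that are

(a) secretly $(\varepsilon,0)$-private, with dimension $O(D\Lambda^5)$;

(b) publicly $(\varepsilon,\delta)$-private, with dimension $O(D\Lambda^5\log(\Lambda/\delta)/\varepsilon)$, for any $\delta\in(0,1)$.

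For $\delta\le\varepsilon$, this error is optimal up to logarithmic factors among all private algorithms (Lemma 11).

## 4 Differentially Private Robust Principal Component Analysis

For a subspace $W\subseteq\mathbb R^d$, let $\mathrm{dist}_p(A,W)$ be the minimum of $\|A-X\|_p$ over matrices $X$ whose rows lie in $W$. Robust PCA in [1] asks for a rank-$k$ projection $\Pi$ with $\|A-A\Pi\|_p$ small. Our lower bounds hold for the easier task of finding any good subspace.

**Theorem 9.** There is an absolute constant $c_0>0$ with the following property. Let $n\le d$, $k\le c_0d$ and $D\le m\le N$. Suppose that, for every $A$, a sketching mechanism of dimension $m$ outputs a subspace $W$ of dimension at most $k$ with
$$\Pr[\mathrm{dist}_p(A,W)\le\alpha\,\mathsf{OPT}_k(A)+\tau]\ge9/10.$$
If it is conditionally $(\varepsilon,0)$-private, then $\tau=\Omega(N^{1/p}/(\varepsilon t\sqrt s))$. Under the privacy hypotheses of Theorem 7, $\tau=\Omega(N^{1/p}/(\varepsilon ts))$.

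**Corollary 10.** With the sketching matrices published, as their algorithms prescribe, Theorems 10 and 15 of [1] are false for every $p\in[1,2)$.

Indeed, take $n=d$, $k=2$ and $\delta=n^{-\log n}$. In [1], both $t$ and $\alpha$ are then polylogarithmic and independent of $\varepsilon$. Let $\varepsilon$ be a small enough inverse polylogarithm. Case (a) gives $\tau=\widetilde\Omega(n^{2/p})$, while those theorems state $\widetilde O(n)$. By case (c), no rescaling of the Laplace noise makes their noisy sketches both private and that accurate, even at $\varepsilon=1/4$.

The gap in [1] is the assertion that a Cauchy matrix expands the $\ell_1$ norm of a fixed vector by at most a logarithmic factor with probability $1-\delta$. A Cauchy variable exceeds $x\ge1$ with probability $\Theta(1/x)$.

## 5 Discussion

For pure privacy with a public sketch, (1) gives the tradeoff between dimension, approximation factor and additive error, up to logarithmic factors.

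Several questions remain. Our decoders take exponential time, and we count measurements rather than the bits needed to store $S$. For conditional privacy with $\delta>0$, our upper and lower bounds can differ by a factor $\sqrt s$, beyond logarithms. For PCA with orthogonal projections, we prove only lower bounds.

# Supplementary Material

## A Auxiliary Lemmas

In the lower bounds we assume $n\le d$. For low-rank approximation this loses nothing, by transposition. Put $K=kd$, so that $D/2\le K\le D$.

**Lemma 11.** Let $D\le N$ and $\delta\le\varepsilon$. Every $(\varepsilon,\delta)$-private, $(\alpha,\tau)$-accurate algorithm has $\tau=\Omega(D^{1/p}/\varepsilon)$.

*Proof.* This is the usual reconstruction argument. Fill $k$ rows with independent entries $\pm\lambda$, where $2\lambda=\lfloor1/(4\varepsilon)\rfloor$, and set the other rows to zero. Then $\mathsf{OPT}_k=0$.

Flipping one sign moves the output by at most $2\lambda\cdot2\varepsilon\le1/2$ in total variation. So the output gets each sign wrong with probability at least $1/4$. With probability at least $1/8>1/10$, it gets at least $K/8$ signs wrong. Hence $\tau\ge\lambda(K/8)^{1/p}$. ∎

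Split the rows into $k$ groups of size at least $n/(2k)$, and let $a(i)$ be the group of row $i$. For $\lambda>0$ and independent uniform signs $u_i$ and $v_{a,j}$, define

$$L_{ij}=\lambda\,u_i\,v_{a(i),j}.$$

The matrix $L$ has rank at most $k$, and its entries are uncorrelated.

**Lemma 12.** There is an absolute constant $c_0\in(0,0.01]$ such that, if $k\le c_0d$, then for every $u$ and every subspace $W$ of dimension at most $k$,
$$\Pr_v[\mathrm{dist}_p(L,W)\le c_0\lambda N^{1/p}]\le2^{-0.9K}.$$

*Proof.* By Hölder's inequality, the event implies $\sum_a\mathrm{dist}_1(v_a,W)\le2c_0kd$. So at least $0.95k$ of the vectors $v_a$ lie within $\ell_1$ distance $40c_0d$ of $W$.

Their nearest points in $W$ have $\ell_1$ norm at most $2d$. That ball of $W$ has a $c_0d$-net of size at most $(1+4/c_0)^k$. A sign vector within $41c_0d$ of a net point disagrees with its signs in at most $41c_0d$ places. Since $k\le c_0d$, for small $c_0$ each $v_a$ is this close to $W$ with probability at most $2^{-0.99d}$.

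A union bound over sets of groups gives $2^k2^{-0.94K}\le2^{-0.9K}$, because $d\ge100$. ∎

**Lemma 13 (after [5]).** Fix $S\in\mathbb R^{m\times N}$. Let $\Omega\subseteq[N]$ contain each index independently with probability $\rho$. There are a set $H\subseteq[N]$ and vectors $c_j$ for $j\notin H$, depending only on $(S,\Omega)$, such that $c_j$ is supported on $\Omega$, $Sc_j=Se_j$, and
$$\mathbb E\Big[|H|+\sum_{j\notin H}\|c_j\|_2^2\Big]\le\frac{2m}\rho.$$

*Proof.* Let $\kappa_j\in[0,\infty]$ be the minimum of $\|c\|_2^2$ over vectors $c$ supported on $\Omega\setminus\{j\}$ with $Sc=Se_j$. Put $H=\{j:\kappa_j>1\}$, and let $c_j$ be the minimizer for $j\notin H$.

For $j\in\Omega$, the leverage score of column $j$ among the columns in $\Omega$ is the same minimum taken over support $\Omega$. It equals
$$\min_\beta\ \beta^2+(1-\beta)^2\kappa_j=\frac{\kappa_j}{1+\kappa_j}\ge\tfrac12\min(1,\kappa_j).$$
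These scores sum to a rank, which is at most $m$. Since $\kappa_j$ is independent of the event $j\in\Omega$, we get $\frac\rho2\sum_j\mathbb E\min(1,\kappa_j)\le m$. ∎

The remaining lemmas serve the upper bounds. Write $\omega(h)=w(h)/\sqrt h$. From the definitions, $w$ and $\omega$ are nondecreasing, $w(h)/h$ is nonincreasing, and $\omega\le\nu$. The norm $\|\cdot\|_\diamond$ is monotone in the absolute values of the entries, and
$$\|x\|_2\le\|x\|_p\le\|x\|_\diamond\le\min\{\bar\alpha\|x\|_p,\sqrt N\|x\|_2\}.$$

**Lemma 14.**

(a) $\bar\alpha\le\alpha$, $\ \omega(N/s)\ge\nu/\sqrt t$, and $w(D)\le\varepsilon\tau^*$.

(b) If $|J|=h$, then $\|x_J\|_\diamond\le w(h)\|x\|_\infty$ and $\|x_J\|_1\le h\|x\|_\diamond/w(h)$.

(c) If $\|x\|_\diamond\le\theta w(g)$, then $\sum_j(1-\cos(x_j/\theta))\le3g$.

*Proof.* (a) The definition of $s$ gives $s^{1/p-1/2}\le\alpha\sqrt t$, so $\bar\alpha\le\alpha$. Next, $\omega(N/s)=\nu\min\{\bar\alpha s^{1/2-1/p},1\}\ge\nu/\sqrt t$.

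For the last claim, use $w(D)\le\bar\alpha D^{1/p}$, which suffices if $\bar\alpha=1$. Otherwise $sD\le N/t$ gives
$$\bar\alpha D^{1/p}=\frac{(sD)^{1/p}}{\sqrt{st}}\le\frac{N^{1/p}}{t\sqrt s}.$$

(b) The first bound follows from the decompositions $x_J+0$ and $0+x_J$. For the second, apply Hölder's inequality to both parts of an optimal decomposition $x=y+y'$.

(c) We have $\|y\|_p^p\le\theta^pg$ and $\|y'\|_2^2\le\theta^2g$. Now use
$$1-\cos(a+b)\le2(1-\cos a)+2(1-\cos b)\le2|a|^p+b^2.\qquad∎$$

For $g\in\mathcal G$, let $\chi(g)=w(g)$ if $g<N/s$, and $\chi(g)=\nu\sqrt g$ if $g=N/s$. Note that $|\mathcal G|\le\Lambda$ and that every $g\in\mathcal G$ is at least $D$.

**Lemma 15 (Pairwise test).** Suppose $R/4\le\|\Delta\|_\diamond\le4R$ and $\|\Delta\|_\infty\le R/(16w(D))$. There are $g\in\mathcal G$ and a function $f_\Delta(\phi,y)$ with the following properties.

(a) For $\phi\sim\mathcal P_g$ and every $E$ with $\|E\|_\diamond\le\eta R$,
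$$\mathbb Ef_\Delta(\phi,\langle\phi,E\rangle)\le0.001,\qquad\mathbb Ef_\Delta(\phi,\langle\phi,\Delta+E\rangle)\ge0.009.$$

(b) $|f_\Delta|\le160\Lambda\sqrt t$.

(c) $f_\Delta$ is $(32\Lambda\chi(g)/R)$-Lipschitz in $y$.

*Proof.* **Choosing a scale.** Let $a_1\ge a_2\ge\cdots$ be the absolute entries of $\Delta$. By Lemma 14(b), the largest $2D$ entries have norm at most $R/8$. The rest split into at most $\Lambda$ blocks of ranks $(2h,4h]$, where $h=2^iD$ and $2h<N$. Each block has norm at most $2w(h)a_{2h}$. So some $h$ satisfies
$$a_{2h}\ge a:=\frac R{16\Lambda w(h)}.$$
Let $J$ be the coordinates with ranks in $(h,2h]$. Lemma 14(b) also gives $a_h\le4R/w(h)$.

**The test.** Set
$$g=\min(h,N/s),\quad\theta=\frac{5R}{w(g)},\quad\zeta=\sqrt{g/h},\quad z=\zeta\,\mathrm{sign}(\Delta)_J,\quad\gamma=\frac{ha\sin\zeta}{g\theta},$$
$$f_\Delta(\phi,y)=\gamma^{-1}\sin\langle\phi,z\rangle\,\sin(y/\theta).$$
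Then $a\le|\Delta_j|\le\theta$ on $J$, and
$$\gamma=\frac{\sin\zeta}\zeta\cdot\frac{\omega(g)}{80\Lambda\,\omega(h)}.$$
Either $g=h$ or $g=N/s$, so Lemma 14(a) gives $1/(160\Lambda\sqrt t)\le\gamma\le1$. This proves (b). The Lipschitz constant is at most $1/(\gamma\theta)\le32\Lambda\sqrt g\,\omega(h)/R$, which proves (c).

**Its mean.** The characteristic function of $\mathcal P_g$ at $x$ is $\exp(-g^{-1}\sum_j(1-\cos x_j))$. Writing a product of sines as a difference of cosines gives
$$\mathbb Ef_\Delta(\phi,\langle\phi,x\rangle)=\gamma^{-1}e^{-q(x)}\sinh V(x),$$
where
$$q(x)=\frac1g\sum_j\big(1-\cos z_j\cos(x_j/\theta)\big),\qquad V(x)=\frac1g\sum_j\sin z_j\sin(x_j/\theta).$$
We have $1-\cos b\cos b'\le(1-\cos b)+(1-\cos b')$ and $\|z\|_2^2=g$. So Lemma 14(c) gives $0\le q(x)\le4$ whenever $\|x\|_\diamond\le5R$.

By Lemma 14(b), $\|E_J\|_1\le16\Lambda\eta\,ha$. Since sine is 1-Lipschitz and $\sin b\ge b/2$ on $[0,1]$,
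$$|V(E)|\le16\Lambda\eta\gamma,\qquad V(\Delta+E)\ge(\tfrac12-16\Lambda\eta)\gamma.$$
The two means are therefore at most $32\Lambda\eta\le0.001$ and at least $e^{-4}(\frac12-16\Lambda\eta)\ge0.009$, respectively. ∎

## B Missing Proofs

### B.1 Proofs of Theorems 5, 7 and 9

It suffices to prove Theorem 9. If $k\le c_0d$, apply it to the row space of $M$. If $k>c_0d$, then $N\le D/c_0$, and the bounds of Theorems 5 and 7 follow from Lemma 11. That lemma also supplies the term $D^{1/p}/\varepsilon$ in Theorem 5.

Assume from now on that $k\le c_0d$, so that $K\ge100$.

**The hard distribution.** Let $C_1=10^4(400/c_0)^2$, and set
$$s_1=(C_1\alpha^2t)^{p/(2-p)},\qquad\sigma^2=10^4\lambda^2ts_1.$$
We choose $\lambda$ below. Let $\Omega$ contain each entry independently with probability $1/s_1$. Let $E$ have independent $\mathcal N(0,\sigma^2)$ entries on $\Omega$ and zeros elsewhere. The input is $A=L+E$, with $L$, $E$ and $S$ independent.

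By Jensen's inequality,
$$\mathbb E\|E\|_p\le\sigma(N/s_1)^{1/p}=\frac{c_0\lambda N^{1/p}}{400\alpha}.$$
So with probability $0.99$ we have $(\alpha+1)\|E\|_p\le c_0\lambda N^{1/p}/2$.

Suppose, for a contradiction, that $\tau\le c_0\lambda N^{1/p}/2$. Since $\mathsf{OPT}_k(A)\le\|E\|_p$, the output satisfies
$$\Pr[W\in\mathcal B_L]\ge0.89,\qquad\mathcal B_L:=\{W:\mathrm{dist}_p(L,W)\le c_0\lambda N^{1/p}\}.\tag{2}$$

Take $H$ and $c_j$ from Lemma 13, indexing entries by $j\in[N]$. Using also $|H|\le N$, there is a constant $C_2\ge1$ with
$$\mathbb E|H|\le C_2ms,\qquad\mathbb E\sum_{j\notin H}\|c_j\|_2^2\le2ms_1.\tag{3}$$

Let $P_X$ be the law of the output on input $X+E$, given $(S,\Omega)$. It depends on $X$ only through $SX$.

**Pure privacy.** Take $\lambda=c_1/(\varepsilon t\sqrt s)$ for a small constant $c_1$. Let $x$ be the orthogonal projection of $L_H$, within $\mathbb R^H$, onto the row space of the submatrix of $S$ with columns $H$. Let $y=\sum_{j\notin H}L_jc_j$. Then $SL=S(x+y)$, and $y$ is supported on $\Omega$.

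The entries of $L$ are uncorrelated and independent of $(S,\Omega)$, and the projection has rank at most $m$. Hence $\mathbb E_L\|x\|_2^2\le\lambda^2m$. By (3),
$$\varepsilon\,\mathbb E\|x\|_1\le\varepsilon\lambda\sqrt m\;\mathbb E\sqrt{|H|}\le c_1\sqrt{C_2}\,D\le\frac K{1000},\qquad\mathbb E\|y\|_2^2\le2\lambda^2ms_1\le\frac{4\sigma^2K}{10^4}.$$
So with probability at least $0.98$, both $\varepsilon\|x\|_1\le K/10$ and $\|y\|_2^2\le\sigma^2K/10$. On this event, Lemma 4(a) and (b) give
$$P_L(\mathcal B_L)=P_{x+y}(\mathcal B_L)\le e^{1/4+K/10}P_y(\mathcal B_L)\le e^{1/4+3K/20}P_0(\mathcal B_L)^{1/2}.$$

The law $P_0$ is independent of $L$, so Lemma 12 gives $\mathbb EP_0(\mathcal B_L)\le2^{-0.9K}$. Averaging, and using (2) and Jensen's inequality,
$$0.87\le e^{1/4+3K/20}\,2^{-0.45K}.$$
This is false for $K\ge100$. Hence $\tau>c_0\lambda N^{1/p}/2$, as required.

**Approximate privacy.** Let $c_2=1/(160C_2)$. In cases (b) and (c), take $\lambda=c_2/(\varepsilon ts)$. In case (a), take the integer part of this number, which is at least $1$ when $c\le c_2$.

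Choose one of the $K$ signs $v_b$ uniformly at random. Let $Q$ be the set of entries it controls, and let $L'=L-2L_Q$ be the matrix with that sign flipped.

Write $Y=(S,\Omega,u)$. By (2), Lemma 12 and Fano's inequality, the mutual information in bits satisfies
$$I(v;W\mid Y)\ge0.89\cdot0.9K-1\ge0.75K.$$
The signs are independent, so this is at most $\sum_bI(v_b;W\mid Y,v_{-b})$. A uniform bit and an observation have mutual information at most the total variation distance between the two conditional laws. Therefore
$$\mathbb E\,\mathrm{TV}(P_L,P_{L'})\ge0.75.$$

Now put $x=-2L_{Q\cap H}$ and $y=-2\sum_{j\in Q\setminus H}L_jc_j$, so that $SL'=S(L+x+y)$. By (3),
$$\mathbb E\|x\|_1\le4C_2\lambda ts\le\frac1{40\varepsilon},\qquad\mathbb E\|y\|_2^2\le16\lambda^2ts_1=\frac{\sigma^2}{625}.$$
By Lemma 4(b), the shift by $y$ contributes at most $0.02$ in expectation. Thus
$$\mathbb E\,\mathrm{TV}(P_L,P_{L+x})\ge0.73.\tag{4}$$
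We contradict (4) in each case.

*Case (b).* For every $S$, neighboring inputs give outputs within total variation $2\varepsilon$. The left side of (4) is then at most $2\varepsilon(1+\mathbb E\|x\|_1)\le0.55$.

For the other two cases, define
$$\delta_S(z,e)=\sup_{\mathcal B}\big(\Pr[\mathcal R_S(z)\in\mathcal B]-e^\varepsilon\Pr[\mathcal R_S(z+Se)\in\mathcal B]\big)\in[0,1].$$
The two laws here are within total variation $\varepsilon+\delta_S(z,e)$. Public privacy says that, for each fixed $A$ and each fixed $e$ with $\|e\|_1\le1$,
$$\mathbb E_S\,\delta_S(SA,e)\le\delta.\tag{5}$$

*Case (c).* Apply (5) to the release $SA+\xi$ itself, with $A=0$ and $e=e_j$. By Markov's inequality and a union bound, with probability $0.99$ we have $\mathrm{TV}(\xi,\xi+Se_j)\le2\varepsilon$ for all $j$.

If $\psi$ is the density of $\xi$, then
$$1-\mathrm{TV}(\xi,\xi+z)=\int\min\{\psi(z'),\psi(z'-z)\}\,dz'.$$
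This function of $z$ is even. It is also log-concave, because marginals of log-concave functions are log-concave [17]. So the bound $2\varepsilon$ extends from the points $\pm Se_j$ to their convex hull, which covers all pairs of neighbors. As in case (b), the left side of (4) is at most $0.01+0.55$.

*Case (a).* Move from $L$ to $L'$ by flipping the entries of $Q$ in a fixed order, each in $2\lambda$ unit steps. This gives a path $L^{(i)}$ with at most $N/\varepsilon$ steps $e^{(i)}=L^{(i+1)}-L^{(i)}$. The path is independent of $(S,E)$. Put
$$x^{(i)}=(L^{(i)}-L)_H,\qquad y^{(i)}=\sum_{j\notin H}(L^{(i)}-L)_j\,c_j.$$

The entries of $L_Q$ lie in different rows, so their signs are independent. Each $y^{(i)}$ is a convex combination of two consecutive partial sums of $y$. By Kolmogorov's maximal inequality, $\max_i\|y^{(i)}\|_2\le\sigma$ except with probability $1/625$.

The sequence $L+x^{(i)}$ moves in exactly $\|x\|_1$ steps. Writing $\mathbb E_E$ for expectation over $E$ given $\Omega$,
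$$\mathrm{TV}(P_L,P_{L+x})\le\varepsilon\|x\|_1+\sum_i\mathbb E_E\,\delta_S\big(S(L+x^{(i)}+E),e^{(i)}\big).$$
Now $S(L+x^{(i)}+E)=S(L^{(i)}+E-y^{(i)})$. When $\|y^{(i)}\|_2\le\sigma$, Lemma 4(b) bounds the $i$-th term by
$$\sqrt{\mathrm e}\,\Big(\mathbb E_E\,\delta_S\big(S(L^{(i)}+E),e^{(i)}\big)\Big)^{1/2}.$$
The input $L^{(i)}+E$ is independent of $S$. By (5) and Jensen's inequality, this bound has expectation at most $\sqrt{\mathrm e\delta}$. So the left side of (4) is at most
$$\frac1{625}+\frac1{40}+\frac N\varepsilon\sqrt{\mathrm e\delta}<0.05.$$

In all three cases $\tau>c_0\lambda N^{1/p}/2$, which completes the proof. ∎

### B.2 Proof of Theorem 6

The algorithm uses $A$ only through the measurements of step 1, since $\langle\phi,A-\bar X\rangle=\langle\phi,A\rangle-\langle\phi,\bar X\rangle$. There are $O(\Lambda^2r)=O(m\Lambda^5)$ of them.

Clamping does not increase entrywise differences. So every $\Delta$ used by HALVE has $\|\Delta\|_\diamond\le4R$ and $\|\Delta\|_\infty\le R/(16w(D))$, and Lemma 15 applies.

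**Privacy.** Fix all sketching matrices. The columns of $G$ have $\ell_1$ norm $\sqrt{m_0}$, and those of $G'$ have $\ell_2$ norm $1$. So steps 2 and 3 of Algorithm 1 cost $\varepsilon/4$ each.

In HALVE, the CountSketch costs $\varepsilon'$, and $\mathcal C$ is determined by earlier releases. We claim that, for all $g\in\mathcal G$,
$$\frac{\chi(g)}{\min(g,m)}\le\frac{\varepsilon\tau^*}D.$$
If $g<m$, then $g<N/s$ and the left side is $w(g)/g\le w(D)/D$, so Lemma 14(a) applies. If $g\ge m$, the left side is at most $\nu\sqrt{N/s}/m=N^{1/p}/(Dt\sqrt s)$.

By the column check and Lemma 15(c), every $F(X)$ therefore changes by at most $64\Lambda\varepsilon\tau^*/(RD)$ between neighbors. By Lemma 4(c), the selection costs $O(\Lambda^2\varepsilon\tau^*/R)\le\varepsilon'$, since $R\ge R_{\min}$. The total cost is $\varepsilon/2+2\Lambda\varepsilon'=\varepsilon$.

**Claim 16.** HALVE always returns a matrix $X$ of rank at most $k$ with $\|X-M\|_\diamond\le2R$. Suppose that
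$$\|A-M\|_\diamond\le R,\qquad R\ge2\bar\alpha\,\mathsf{OPT}_k(A)/\eta,\qquad R\ge R_{\min}.$$
Then $\|A-X\|_\diamond\le R/2$ with probability at least $1-1/(100\Lambda)$.

*Proof.* The first statement holds by construction. We turn to the second.

*The check.* The $\ell_1$ norm of a column of $\Phi_g$ is dominated by a Poisson variable of mean $r/g$. It exceeds the threshold with probability at most $e^{-r/3m}$, and a union bound covers all columns.

*The clamp.* Write $A-M=y+y'$ optimally, and let the CountSketch have $b$ buckets. For one coordinate in one repetition, the collision error from $y$ has $p$-th moment at most $\|y\|_p^p/b$. The collision error from $y'$ has second moment at most $\|y'\|_2^2/b$. The Laplace noise has scale $O(\Lambda/\varepsilon')$. So with probability $0.9$, the total error is
$$O\big(R/w(b)+\Lambda^2/\varepsilon\big).$$
We have $w(b)\ge\sqrt{b/D}\,w(D)$ and $R\ge C''\Lambda^3w(D)/\varepsilon$. Taking $b/D$ to be a large constant makes the error at most $R/(32w(D))$.

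After taking medians, $A$ lies in the clamping box except with probability $1/(1000\Lambda)$. In that case, $|A-\bar X|$ and $|X-\bar X|$ are entrywise at most $|A-X|$, for every $X$.

*The net.* Each difference $X-M$ has rank at most $2k$ and Frobenius norm at most $2R$. It factors as $UV^{\mathsf T}$, with $2D$ entries in total, bounded by $1$ in $U$ and by $2R$ in $V$. Rounding these to within a $1/\mathrm{poly}(N)$ fraction of their ranges gives cells of diameter at most $\eta R/2$. One representative per cell forms a net with $\log|\mathcal C|=O(D\Lambda)$.

An optimal rank-$k$ matrix is within $\eta R/2$ of $A$, and hence within $2R$ of $M$. So some net point $X^*$ has $\|A-X^*\|_\diamond\le\eta R$. It belongs to $\mathcal C$, and $E=A-\bar X^*$ satisfies $\|E\|_\diamond\le\eta R$.

*The selection.* The matrices $\Phi_g$ are independent of $\mathcal C$ and the box. By Lemma 15(b) and Hoeffding's inequality, each $T_{X,X'}$ deviates from its mean by more than $0.002$ with probability at most $2\exp(-\Omega(C'D\Lambda))$. For large $C'$, a union bound covers all pairs.

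Lemma 15(a) now gives $F(X^*)=0$. If $\Delta=\bar X^*-\bar X$ has norm at least $R/4$, then $A-\bar X=\Delta+E$, so $F(X)\ge0.004$. Such an $X$ is selected with probability at most $|\mathcal C|e^{-0.004B}$. Every other $X$ satisfies
$$\|A-X\|_\diamond\le\eta R+R/4+\eta R\le R/2.$$
For large constants, the failure probabilities sum to at most $1/(100\Lambda)$. ∎

**Accuracy.** Let $A^*$ be an optimal rank-$k$ approximation. With probability at least $0.95$, Lemma 4(d) holds for $G$, it holds for $G'$ on $A-M_0$, the noise $\xi$ in step 2 has $\ell_2$ norm $O(N/\varepsilon)$, and the noise in step 3 is at most $20/\varepsilon$ in absolute value. Then
$$\tfrac12\|M_0-A^*\|_2\le\|G(M_0-A^*)\|_2\le2\|A-A^*\|_1+2\|\xi\|_2,$$
and consequently
$$\|A-M_0\|_\diamond\le R_0=O(N^{3/2})\,(\mathsf{OPT}_k(A)+1/\varepsilon).$$

Let $i$ be the first index at which $i=\Lambda$ or $R_i<\max\{R_{\min},2\bar\alpha\,\mathsf{OPT}_k(A)/\eta\}$. By Claim 16, $\|A-M_i\|_\diamond\le R_i$ except with additional probability $0.01$. Later calls move the estimate by at most $4R_i$ in total. Since $2^{-\Lambda}\le N^{-2}$, the final $\ell_p$ error is at most
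$$5R_i=O(\alpha\Lambda\,\mathsf{OPT}_k(A)+R_{\min}).\qquad∎$$

### B.3 Proof of Theorem 8

Run Algorithm 1 with $m=D$ and $\alpha=1$, so that $t=s=1$. Omit the column check, and set $R_{\min}=C''\Lambda^4D^{1/p}/\varepsilon$.

The accuracy proof used $R_{\min}$ only through the inequality $R_{\min}\ge C''\Lambda^3w(D)/\varepsilon$, which still holds. It also remains valid if $r$ is increased. Each call to HALVE uses fresh matrices, so by composition it suffices to analyze the privacy of one selection step.

Fix neighbors $A,A'$ and all earlier releases. By Lemma 15(b), replacing one row $\phi$ and its measurement changes every $BF(X)$ by at most
$$\beta=320B\Lambda/r\le1.$$
Here $\chi(g)=w(g)$ for all $g\in\mathcal G$. So switching only the measurement of a row $\phi$ of $\Phi_g$ from $A$ to $A'$ changes every $BF(X)$ by at most
$$Z_\phi=\min\Big\{\beta,\ \frac{32B\Lambda w(g)}{Rr}\,|\langle\phi,A-A'\rangle|\Big\}.$$
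We have $\mathbb E|\langle\phi,A-A'\rangle|\le1/g$ and $w(g)/g\le D^{1/p-1}$. Summing over all rows and rates,
$$\sum_\phi\mathbb EZ_\phi=O(\Lambda^3D^{1/p}/R)\le\varepsilon'/100.\tag{6}$$

**Part (a).** Switch the measurements from $A$ to $A'$ one row at a time. Fix an output and all rows except the current row $\phi$. Let $\pi(\phi)$ and $\pi'(\phi)$ be the probabilities of that output before and after the switch.

By Lemma 4(c), $\pi\le e^{2Z_\phi}\pi'\le(1+7Z_\phi)\pi'$ and $\sup\pi'\le e^2\inf\pi'$. Hence
$$\mathbb E\pi\le(1+7e^2\,\mathbb EZ_\phi)\,\mathbb E\pi'.$$
Average over the other rows and multiply over all switches. By (6), the total factor is at most $e^{\varepsilon'}$.

**Part (b).** Multiply $r$ by $\lceil\log_2(\Lambda/\delta)/\varepsilon\rceil$. Then (6) still holds, and $\varepsilon'/(2\beta)\ge\log_2(\Lambda/\delta)$ for large $C'$. The $Z_\phi$ are independent and lie in $[0,\beta]$, so the Chernoff bound gives
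$$\Pr\Big[\sum_\phi Z_\phi>\varepsilon'/2\Big]\le2^{-\varepsilon'/(2\beta)}\le\delta/\Lambda.$$
Outside this event, the selection probabilities given the matrices differ by a factor of at most $e^{\varepsilon'}$. So the selection, published together with its matrices, is $(\varepsilon',\delta/\Lambda)$-private. Composing over the $\Lambda$ calls completes the proof. ∎
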